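# Actionable Codes Crystallise: One Hexagonal Module is Asymptotically Optimal under a Translation-Averaged Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorrell, Latham, Behrens and Whittington (2023) argued, by heuristics and simulation, that grid cells best separate positions among codes that are non-negative, normalised and updated linearly by movement. We determine the spatial arrangement of the optimal codes for a translation-averaged form of their problem, in the limit of many neurons, without assuming periodicity or any tuning shape. We take occupancy to be Gaussian or uniform on a convex room, normalise firing on average over space, and fix the ratio of neuron number to squared neural lengthscale.

In the plane, with Gaussian occupancy or a circular room, every asymptotically optimal code is a single hexagonal module. Almost all neurons fire in fields of equal strength on translates of one lattice, coherently across the whole plane. The spacing is the range over which the loss asks positions to be distinguished. Other convex planar rooms select their densest packing lattices. In three dimensions, with Gaussian occupancy or a spherical room, the face-centred cubic lattice is selected over all equally dense stackings.

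These results hold for the Euclidean loss, and for the full loss with distances averaged inside the exponential. If neurons greatly outnumber frequencies, they also hold with the average outside, and the cells' phases are then uniformly distributed.

## 1 Introduction

A normative theory of grid cells has two things to explain. One is the hexagon. The other is that there is a lattice at all, extending over long distances and shared by a population (Hafting et al., 2005; Stensola et al., 2012). The second is harder, since a comparison between lattices takes it for granted.

Dorrell et al. (2023), henceforth DLBW, proposed an explanation of both. They call a code **actionable** if every displacement acts on it through a matrix. An actionable code of $N$ neurons contains at most $N$ Fourier frequencies. DLBW add a **biological** requirement, that rates be non-negative and normalised, and a **functional** one, that different positions be represented differently. Numerical optimisation then produces grid cells. Their Appendix G explains why a proof is difficult: the choice of frequencies makes the problem non-convex.

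Here we give a proof for large $N$, after averaging their loss and normalisation over the placement of the room. Non-negativity forces each neuron's firing fields to form a packing. An uncertainty principle then shows that sparse or irregular packings waste frequencies. Only a densest packing that is also a lattice wastes none.

Within this setting we 1) find the asymptotic optimal loss, up to a constant defined by a variational problem for isolated fields; 2) prove that every asymptotically optimal planar code has long-range lattice order, with one lattice for the population; 3) identify that lattice from the shape of the room; and 4) extend the result to isotropic occupancy in dimensions 3, 8 and 24.

### 1.1 Related Work

Dorrell & Whittington (2026) review the normative literature.

**Functional:** The link between grid cells and sphere packing is due to earlier authors. Mathis et al. (2015) periodise a fixed radial bump and show that denser packings carry more Fisher information. Wei et al. (2015) and Bétermin (2021) also optimise among lattices, and Waniek (2018) uses a packing argument for transition codes. In the analysis of Mathis et al., face-centred cubic and hexagonal close packing tie. We derive the bumps and their periodicity, and our objective breaks that tie.

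**Actionable:** Linear path integration was studied by Issa & Zhang (2012) and Gao et al. (2021). Xu et al. (2025) obtain hexagons by adding a conformal isometry requirement. Kunin et al. (2026) construct exact circuits on a prescribed triangular lattice.

**Biological:** Non-negativity favours hexagons when suitable place cells are reconstructed (Dordek et al., 2016; Sorscher et al., 2019). Convex methods give optimal place codes on compact spaces (Sengupta et al., 2018) and identifiability conditions for given grid modules (Dorrell et al., 2026). These works do not optimise over sparse sets of frequencies.

**Mathematical tools:** Our key inequality is a local, approximate version of the support uncertainty principle (Matolcsi & Szűcs, 1973; Donoho & Stark, 1989), whose equality cases are cosets of subgroups. Related passages from Fourier information to group structure appear in Fournier (1977) and Lev & Olevskii (2015). We also use two-scale convergence (Nguetseng, 1989; Allaire, 1992), averaging over lattices in the manner of Minkowski and Hlawka, and Korobov's lattice rules.

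## 2 Actionable Codes in a Movable Room: An Objective

Write $e(t)=e^{2\pi it}$ and $\tilde f(x)=f(-x)$. Let $\langle f\rangle$ be the limit of the average of $f$ over $[-T,T]^d$ as $T\to\infty$. The closed ball of radius $r$ about $x$ is $B(x,r)$, and $B_r=B(0,r)$.

**Actionable:** A *code* has $M\ge N$ neurons with real tuning curves

$$g_n(x)=\sum_{s\in S}\hat g_n(s)\,e(s\cdot x),\qquad 0\in S=-S\subset\mathbb R^d,\quad |S|\le N. \tag{1}$$

The set $S$ is arbitrary. The case $M=N$ is DLBW's equation 6. If the $g_n$ span all real polynomials with frequencies in $S$, then $g(x+z)=T(z)g(x)$ for suitable matrices $T(z)$. An arbitrarily small non-negative perturbation achieves this, so requiring it would change none of our infima.

**Biological:** We require $g_n\ge0$ everywhere and $\langle g_n^2\rangle=1$. The second condition is DLBW's normalisation averaged over placements of the room. Put $\bar g_n=\langle g_n\rangle$.

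**Functional:** Let $p$ be the occupancy density, and set

$$\chi(z)=1-e^{-|z|^2/2l^2},\qquad w=\chi\cdot(p*\tilde p),\qquad D(x,z)=\frac{\|g(x+z)-g(x)\|^2}{2\sigma^2}.$$

DLBW minimise $\iint e^{-D(x,x'-x)}\chi(x'-x)p(x)p(x')\,dx\,dx'$. We average over translations of the room, either outside or inside the exponential:

$$\mathcal L=\int w(z)\,\langle e^{-D(x,z)}\rangle_x\,dz\ \ \ge\ \ \bar{\mathcal L}=\int w(z)\,e^{-\langle D(x,z)\rangle_x}\,dz. \tag{2}$$

The inequality is Jensen's. Both expressions equal DLBW's loss when $D$ depends only on $z$. DLBW assume this in their analysis of the full loss (their Appendices E and L). We do not assume it.

Let $U=M/\sigma^2$, let $K_g(z)=\langle g(x)g(x+z)\rangle_x$ for a single neuron $g$, and let $K=\frac1M\sum_nK_{g_n}$. Then $0\le K\le1$ and $\langle D\rangle_x=U(1-K)$. Hence

$$\bar{\mathcal L}=e^{-U}\!\int w+Ue^{-U}\mathcal E,\qquad \mathcal E=\int w\,\Phi(K),\qquad \Phi(t)=\frac{e^{Ut}-1}{U}. \tag{3}$$

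For $U=0$ put $\Phi(t)=t$. Minimising $\mathcal E$ is then the same as maximising the $w$-weighted mean squared neural distance. This is the averaged form of the Euclidean loss from which DLBW argue for hexagons.

We fix $d$, $p$, $l$ and $U\ge0$, and let $N\to\infty$. A sequence of codes is *asymptotically optimal* if $\mathcal E\le(1+o(1))\inf\mathcal E$, where the infimum is over all codes with the same $N$ and $M$.

## 3 Optimal Representations

We treat two kinds of occupancy. Each defines an open convex set $V$ and a length $\ell_N$.

- If $p$ is uniform on a convex body $\mathcal R$, let $V$ be the interior of $\mathcal R-\mathcal R$, and let $\ell_N=1$.
- If $p$ is Gaussian with covariance $L^2\,\mathrm{Id}$, let $V$ be the open unit ball, and let $\ell_N=L\sqrt{(8/d)\log N}$.

Call a set *$V$-separated* if no two distinct points of it differ by an element of $V$. Let $\rho$ be the supremum of the upper densities, in points per unit volume, of such sets. We need one hypothesis.

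**(P)** Some $V$-separated lattice has density $\rho$.

This holds for every convex body in the plane (Rogers, 1951). It holds when $V$ is a ball in dimensions 3 (Hales, 2005), 8 (Viazovska, 2017) and 24 (Cohn et al., 2017).

The cost of an isolated field is described by a constant. A *profile* is a finite family of non-zero, non-negative, continuous, integrable functions $b_j$ on $\mathbb R^d$ such that $\sum_j\|b_j\|_2^2=1$ and $\Omega_b=\bigcup_j\{\hat b_j\ne0\}$ is bounded. Define

$$k_b=\sum_j b_j*\tilde b_j,\qquad I(k)=\int|y|^2\Phi(k(y))\,dy,\qquad q=1+\frac2d,\qquad \kappa=\inf_b|\Omega_b|^qI(k_b). \tag{4}$$

The quantity minimised is invariant under dilation, and $\kappa$ depends only on $d$ and $U$. It is finite, as one sees by squaring a band-limited Schwartz function. It is positive because $k_b\le1$ and $1=\int\hat k_b\le|\Omega_b|\int k_b$.

**Theorem 1.** *Fix $U\ge0$, $l>0$ and one of the occupancies above, and assume (P). Let $M=M_N\ge N$ be arbitrary, for example $M=N$. Put $c=\int p^2/(2l^2)$.*

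*(a) As $N\to\infty$,*

$$\inf\mathcal E\sim c\,\kappa\,\rho^{-q}\,\big(\ell_NN^{-1/d}\big)^{d+2}.$$

*(b) Take any asymptotically optimal sequence of codes. Take any radii $r_N=t_N\ell_NN^{-1/d}$ with $t_N\to\infty$ and $t_N=o(N^{1/d})$. Then there are lattices $\Lambda_N$ and phases $x_1,\dots,x_M$ such that*

$$\frac1M\sum_{n=1}^M\ \operatorname*{avg}_{\lambda\in\Lambda_N}\left|\frac{\operatorname{dens}\Lambda_N}{\bar g_n}\int_{B(x_n+\lambda,\,r_N)}g_n\;-\;1\right|\longrightarrow0. \tag{5}$$

*The lattices $\Lambda_N/\ell_N$ are precompact, and every limit point is a $V$-separated lattice of density $\rho$.*

The average in (5) is over the whole infinite lattice. It exists because its argument is almost periodic in $\lambda$. So (5) says that almost every neuron puts almost all its activity into small balls around one translate of $\Lambda_N$, and that almost all these balls receive asymptotically equal shares. In particular, a patchwork of differently oriented crystals cannot be optimal.

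When $V$ is a ball, the densest lattice is unique up to rotation in dimensions 2, 3, 8 and 24 (Conway & Sloane, 1999; Cohn & Kumar, 2009). **The limit is therefore hexagonal, face-centred cubic, $E_8$ or Leech, respectively.** For planar Gaussian occupancy the spacing is asymptotic to $2L\sqrt{\log N}$, and

$$\inf\mathcal E\sim\frac{3\kappa}{2\pi}\,\frac{L^2}{l^2}\,\frac{\log^2N}{N^2}.$$

The loss $\bar{\mathcal L}$ is indifferent to phases, but $\mathcal L$ is not.

**Theorem 2.** *In the setting of Theorem 1, suppose that $U>0$ and $M/N\to\infty$. Then $\inf(\mathcal L-e^{-U}\int w)\sim Ue^{-U}\inf\mathcal E$. Every sequence attaining this infimum up to a factor $1+o(1)$ satisfies Theorem 1(b). Its phases equidistribute: $\frac1M\sum_ne(s_N\cdot x_n)\to0$ whenever $s_N\in\Lambda_N^*\setminus\{0\}$ and $\ell_N|s_N|$ is bounded.*

Here $\Lambda^*$ denotes the dual lattice. We now give the steps of the argument. Their proofs are in the appendices.

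### 3.1 Non-negativity Packs the Fields, and Packed Fields Need Frequencies

From now on we measure space in units of $\ell_N$. Set $h=N^{-1/d}$ and $w_N(z)=w(\ell_Nz)/(c\ell_N^2)$. The normalised costs of a code and of a single neuron are

$$E=h^{-d-2}\int w_N\Phi(K),\qquad E_0(g)=h^{-d-2}\int w_NK_g.$$

Thus $\mathcal E=c(\ell_Nh)^{d+2}E$ and $\frac1M\sum_nE_0(g_n)\le E$.

Fix a smooth $\varphi\ge0$ supported in $B_{1/2}$ with $\|\varphi\|_2=1$. Put $\phi=\varphi*\tilde\varphi$ and $\psi(\xi)=h^{-d/2}\hat\phi(\xi/\sqrt h)$. Then $0\le\phi\le\phi(0)=1$, and $\psi$ is a probability density of width $\sqrt h$. Define

$$k_g(y)=K_g(hy)\,\phi(\sqrt h\,y),\qquad W_g(\xi)=\hat k_g(\xi)=\sum_{s\in S}|\hat g(s)|^2\,\psi(\xi-hs). \tag{6}$$

So $W_g$ is the neuron's smoothed power spectrum.

Because rates are non-negative, overlaps cannot cancel. A neuron of bounded cost must therefore fire in fields of width about $h$ that are nearly $V$-separated. Each Fourier coefficient is a sum over these fields, so the packing bound limits the power that one frequency can carry.

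**Lemma 3 (uncertainty principle).** *Fix $A$. Uniformly over neurons with $E_0(g)\le A$ and over $s\in\mathbb R^d$,*

$$h^{-d}|\hat g(s)|^2\le\rho\,W_g(hs)+o(1).$$

### 3.2 A Densest Lattice Buys the Sharpest Fields

Lemma 3 forces $S$ to have local density at least $1/\rho$ wherever the code has power. With $N$ frequencies, the fields therefore have bandwidth volume at most $\rho N$. Any local density above $1/\rho$ is wasted. We measure the waste by

$$\omega(\xi)=h^d\sum_{s\in S}\psi(\xi-hs),\qquad \delta_N=\int(\omega-1/\rho)_+\ \in[0,1].$$

**Proposition 4.** *If a sequence of codes has $E$ bounded and $\delta_N\to\delta$, then $\delta<1$ and $\liminf E\ge\kappa\,(\rho(1-\delta))^{-q}$.*

Conversely, any profile can be repeated on a nearly densest lattice with almost no waste.

**Proposition 5.** *Under (P), $\limsup_N\inf E\le\kappa\rho^{-q}$.*

The same constant $\kappa$ appears in both bounds, so we never need to know the best field shape.

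### 3.3 Wasting No Frequencies Forces a Single Lattice

If there is no waste, almost every low frequency in $S$ has nearly the largest amplitude that non-negativity allows. Such frequencies are closed under addition, and so form a lattice.

**Proposition 6.** *If $E$ is bounded and $\delta_N\to0$, the conclusions of Theorem 1(b) hold.*

*Proof of Theorem 1.* Apply Proposition 4 along subsequences. Together with Proposition 5 it gives $\inf E\to\kappa\rho^{-q}$, which is (a). It also shows that $\delta_N\to0$ for every asymptotically optimal sequence. Proposition 6 then gives (b). ∎

Theorem 2 is proved in Appendix F.

## 4 Predictions

The following statements concern asymptotically optimal codes in the setting of Theorem 1.

### 4.1 Field Width Relative to Spacing Scales as $N^{-1/d}$

Theorem 1 confines fields to relative radius $t_NN^{-1/d}$, however slowly $t_N$ grows. They cannot be narrower in order of magnitude. Indeed $g_n^2\le N$, so any set carrying half of $\langle g_n^2\rangle$ occupies a fraction at least $1/(2N)$ of space. This establishes, in our setting, the scaling predicted in DLBW's Section 4.1.

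### 4.2 The Room Selects the Lattice

A set is $V$-separated exactly when the corresponding translates of the room form a packing. A circular room therefore gives a hexagonal grid whose spacing is the diameter. A square room gives a lattice tiling by squares, possibly sheared, with one axis along a wall. An equilateral triangle gives the hexagonal lattice generated by its altitudes. Stretching the room linearly stretches the set of optimal lattices by the same map.

### 4.3 Three-Dimensional Codes are Face-Centred Cubic

Infinitely many stackings of hexagonal layers attain the densest sphere packing. Only the face-centred cubic stacking is a lattice, and so only it survives the frequency constraint. Recordings in bats and rats do not show such global order (Ginosar et al., 2021; Grieves et al., 2021). This sharpens the discrepancy that DLBW noted.

## 5 Discussion & Conclusions

In the averaged, large-population problem, actionability and non-negativity suffice to produce both hexagons and long-range order. The mechanism differs from DLBW's picture of frequencies packed into an annulus. The packing takes place in physical space, and the frequency budget rewards its density and regularity.

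The theorems have limits.

- **One module.** The module obtained has roughly one field per room, so its periodicity is seen only across larger distances. At every fixed $M/\sigma^2$, no second module with a positive fraction of the neurons survives. We do not treat $M/\sigma^2\to\infty$, and we do not explain the several modules in DLBW's finite simulations.
- **Averaging.** We do not analyse the loss for one fixed room placement, or normalisation imposed separately in every placement, as in those simulations. For $\mathcal L$ with $U>0$, the case $M=N$ remains open.
- **Fine structure.** We obtain no rate of convergence and do not compute $\kappa$. The structure inside a field is undetermined, and may vary from site to site.

## A Estimates for the Weight and for One Neuron

Constants $C$ may depend on the fixed data and on the cost bound $A$, but not on $N$. The rescaled weight has three properties.

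- **(W1)** $w_N(z)\le|z|^2$, and $w_N(z)=(1+o(1))|z|^2$ uniformly on $B_{\sqrt h}$.
- **(W2)** For fixed $\theta<1$ and $t\ge1$, and all large $N$, $w_N\ge t^2h^2/2$ on $\theta V\setminus B_{th}$.
- **(W3)** For fixed $\theta>1$, $w_N(z)=o(h^2)\,e^{-|z|^2}$ uniformly outside $\theta V$.

For a convex room these hold because $p*\tilde p$ is continuous, maximal at $0$, positive on $V$ and zero elsewhere. For Gaussian occupancy,

$$w_N(z)=\frac{2l^2}{\ell_N^2}\Big(1-e^{-\ell_N^2|z|^2/2l^2}\Big)h^{2|z|^2},$$

which gives (W1) and (W3). On $\sqrt h\le|z|\le\theta$ it is at least $\min(h^{3/2},h^{2\theta^2})/(C\log N)$, as one sees by splitting at $|z|=1/2$. Together with (W1), this gives (W2).

Now let $E_0(g)\le A$. By (W2) and $K_g\le1$, for fixed $\theta<1$, $t\ge1$ and large $N$,

$$\int_{\theta V\setminus B_{th}}K_g\le\frac{2Ah^d}{t^2},\qquad\int_{V/2}K_g\le Ch^d. \tag{7}$$

We also have

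$$g\le h^{-d/2},\qquad h^d\le\bar g^2\le Ch^d. \tag{8}$$

The first inequality is Cauchy–Schwarz over at most $N$ frequencies. The second follows from $|\hat g(s)|\le\bar g$ and Parseval. For the third, choose $r$ with $B_r\subset V/2$, and use (7) with

$$\int K_g(z)\phi(z/r)\,dz=r^d\sum_s|\hat g(s)|^2\hat\phi(rs)\ge r^d\hat\phi(0)\,\bar g^2.$$

Finally, (W1) and $k_g\le1$ give $\int(1+|y|^2)k_g\le C$. Hence $W_g$ is bounded and Lipschitz, uniformly in $N$.

## B The Uncertainty Principle

*Proof of Lemma 3.* Fix $\theta<\theta'<1$ with $\theta'>1/2$, and fix $t\ge1$. Take $N$ large. The constants below do not depend on $t$ or $\theta$. Means that need not exist are read as upper limits.

**Finding the fields.** Put

$$m=g*1_{B_{th}},\qquad F=g*1_{\theta'V\setminus B_{th}}.$$

By (7), $\langle gF\rangle\le2Ah^d/t^2$. Call $x$ *good* if $m(x)>F(x)$.

Suppose that $x,x'$ are good, $x-x'\in\theta V$ and $|x-x'|>2th$. Then $B(x',th)$ lies in $x+\theta'V$ and misses $B(x,th)$. So $m(x')\le F(x)<m(x)$. By symmetry also $m(x)<m(x')$, a contradiction.

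Let $X$ be a maximal $\theta V$-separated set of good points, and let $Z=\bigcup_{x\in X}B(x,2th)$. By the previous paragraph $Z$ contains every good point. Thus $g*1_{\theta'V}\le2F$ outside $Z$, and

$$\big\langle g1_{Z^c}\cdot(g*1_{B_{\sqrt h}})\big\rangle\le Ch^d/t^2. \tag{9}$$

We claim also that

$$\langle g1_{Z^c}\rangle\le Ch^{d/2}/t. \tag{10}$$

Points with $F>h^{d/2}/t$ contribute at most $2Ah^{d/2}/t$, by Markov's inequality. For the others, tile space by cubes $Q$ of fixed size with $Q-Q\subset V/2$. If $Q$ contains a point of $Z^c$ with $F\le h^{d/2}/t$, then $\int_Qg\le2h^{d/2}/t$. Summing over cubes proves (10).

**Summing over the fields.** For $x\in X$ put $c_x=\int_{B(x,2th)}g(u)e(-s\cdot u)\,du$. Let $\Sigma_T$ denote the sum over $X\cap[-T,T]^d$, divided by $(2T)^d$. We let $T\to\infty$ with $N$ fixed, so boundary terms vanish.

By (10), $\Sigma_Tc_x$ is within $Ch^{d/2}/t$ of $\hat g(s)$ in the limit. The upper density of $X$ is at most $\theta^{-d}\rho$, so Cauchy–Schwarz gives

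$$\limsup_T|\Sigma_Tc_x|^2\le\theta^{-d}\rho\,\limsup_T\Sigma_T|c_x|^2.$$

Compare $\Sigma_T|c_x|^2$ with

$$h^dW_g(hs)=\int K_g(z)\,\phi(z/\sqrt h)\,e(-s\cdot z)\,dz.$$

Both are integrals, per unit volume, of $g(u)g(u')e(-s\cdot(u'-u))$. In the first, the weight is the indicator that $u,u'$ lie in the same ball of $Z$. In the second, it is $\phi((u'-u)/\sqrt h)$.

On pairs in the same ball the weights differ by $o(1)$. By (7), these pairs contribute $o(h^d)$ to the difference. Any other pair of non-zero weight has $|u-u'|\le\sqrt h$. It cannot meet two different balls, so one of its points lies outside $Z$. By (9), such pairs contribute at most $Ch^d/t^2$. Therefore

$$h^{-d/2}|\hat g(s)|\le\Big[\theta^{-d}\rho\,\big(W_g(hs)+C/t^2+o(1)\big)\Big]^{1/2}+C/t.$$

Since $W_g$ is bounded, letting $N\to\infty$, then $t\to\infty$ and $\theta\to1$, proves the lemma. ∎

## C The Lower Bound

### C.1 Approximate Band Limits Give the Same Constant

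The fields of an arbitrary code are only approximately band-limited, and their frequencies may escape to infinity. The next lemma shows that this gives no advantage.

Call $k$ a *mixture* if $k(y)\,dy=\int\mu*\tilde\mu\,d\Pi(\mu)$, where $\Pi$ is a finite measure on the centred probability measures on $\mathbb R^d$. The total mass of $\Pi$ is then $|\Pi|=\int k$, and $2\iint|y|^2d\mu\,d\Pi=\int|y|^2k$.

**Lemma 7.** *Let $k_N\le1$ be continuous mixtures with $k_N(0)\to1$, and let $W_N=\hat k_N$. Let $v>0$, and suppose that*

1. *$\limsup_N|\{W_N>\tau\}|\le v$ for every $\tau>0$;*
2. *$\lim_{\tau\to0}\limsup_N\int_{\{W_N\le\tau\}}W_N=0$.*

*Then $\liminf I(k_N)\ge\kappa v^{-q}$.*

*Proof.* We may assume that $I(k_N)\to I_\infty<\infty$. Then $\int(1+|y|^2)k_N\le C$, so the $W_N$ are uniformly bounded and Lipschitz. Also $W_N\ge0$ and $\int W_N=k_N(0)$. Fix a small $\eta>0$. We pass to subsequences freely.

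**Step 1: escaping frequencies.** Choose $\tau$ such that $\int_{\{W_N>\tau\}}W_N\ge1-\eta$ for large $N$. By the Lipschitz bound and $\int W_N\le1$, the set $\{W_N>\tau\}$ is covered by a fixed number $m_0$ of unit balls.

By a diagonal argument, we may assume that each integer combination of their centres either stays bounded or tends to infinity. The bounded combinations form a subgroup of $\mathbb Z^{m_0}$ with torsion-free quotient. This subgroup therefore has a complement isomorphic to some $\mathbb Z^m$. We obtain $d\times m$ matrices $\Xi_N$, a finite set $\mathcal F\subset\mathbb Z^m$ and a radius $r$ such that

$$|\Xi_N\gamma|\to\infty\quad(\gamma\in\mathbb Z^m\setminus\{0\}),\qquad\{W_N>\tau\}\subset\bigcup_{\gamma\in\mathcal F}B(\Xi_N\gamma,r).$$

Let $G=\mathbb R^d\times(\mathbb R/\mathbb Z)^m$, and define the homomorphism $\iota_N(y)=(y,\Xi_N^\top y)$. By the Riemann–Lebesgue lemma and trigonometric approximation,

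$$\int_{\mathbb R^d}u\circ\iota_N\to\int_Gu \tag{11}$$

for every continuous $u$ dominated by an integrable function of $y$. Define $I$ on $G$ by the formula in (4), with $|y|$ the norm of the first coordinate.

**Step 2: a limit on $G$.** Push each $\mu$ in the mixture for $k_N$ forward by $\iota_N$. The resulting mixing measures have bounded mass and bounded integrated second moment in $y$. They are therefore tight, and converge to some $\Pi$ with $\iint|y|^2d\mu\,d\Pi<\infty$.

The push-forwards of $k_N\,dy$ converge weakly to $\int\mu*\tilde\mu\,d\Pi$. The Fourier transform of this limit is

$$W(\xi,\gamma)=\int|\hat\mu(\xi,\gamma)|^2d\Pi(\mu)=\lim_NW_N(\xi+\Xi_N\gamma).$$

Any finitely many of the balls $B(\Xi_N\gamma,r')$ are eventually disjoint. Bounded convergence and Fatou's lemma thus give

$$1-\eta\le\int W\le1,\qquad|\{W>0\}|\le v.$$

In particular, the limit measure has a continuous density $k_\infty\le1$.

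By convexity,

$$\Phi(k_N)\ge\Phi(k_\infty\circ\iota_N)+\Phi'(k_\infty\circ\iota_N)\,(k_N-k_\infty\circ\iota_N).$$

Multiply by $|y|^2$ and by a continuous, compactly supported cutoff, and integrate. The last term tends to zero, by weak convergence and (11). Removing the cutoff gives $I(k_\infty)\le I_\infty$.

**Step 3: finitely many band-limited functions.** Let $\nu$ be a symmetric probability density on $G$ with compactly supported Fourier transform. Take it to be a Schwartz function of $y$ times a Fejér kernel. If $\nu$ is sufficiently concentrated, Jensen's inequality gives $I(k_\infty*\nu*\nu)\le I_\infty+\eta$. We can also ensure that $(k_\infty*\nu*\nu)(0)\ge1-2\eta$.

Sample $\mu_1,\dots,\mu_J$ independently from $\Pi/|\Pi|$, and put

$$B_j=\sqrt{|\Pi|/J}\;\mu_j*\nu,\qquad k'=\sum_jB_j*\tilde B_j.$$

Almost surely each $\mu_j$ has a finite second moment and lies in the support of $\Pi$. The latter implies that $\hat B_j$ vanishes wherever $W$ does.

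As $J\to\infty$, the empirical measures almost surely converge weakly. So $\hat k'$ converges boundedly on a fixed compact set, and $k'\to k_\infty*\nu*\nu$ uniformly. By the strong law of large numbers, $\int|y|^2k'$ also converges to the corresponding value. Scheffé's lemma, and the Lipschitz bound on $\Phi$ over bounded sets, give convergence of $I(k')$. Fix a sample with

$$I(k')\le I_\infty+2\eta,\qquad|k'(0)-1|\le3\eta.$$

**Step 4: returning to $\mathbb R^d$.** Each $B_j$ is a finite sum $\sum_\gamma B_{j\gamma}(y)e(\gamma\cdot\vartheta)$ with $|B_{j\gamma}|\le B_{j0}$. Put $b_j=B_j\circ\iota_N\ge0$. Then

$$\hat b_j(\xi)=\sum_\gamma\hat B_j(\xi-\Xi_N\gamma,\gamma),$$

so $\Omega_b$ is bounded and $|\Omega_b|\le v$.

In $b_j*\tilde b_j$, the terms with two different indices $\gamma$ tend to zero pointwise, by the Riemann–Lebesgue lemma. Hence $k_b-k'\circ\iota_N\to0$ pointwise. Both functions are dominated by $C\sum_jB_{j0}*\tilde B_{j0}$, which is bounded and has finite second moment. By dominated convergence and (11), $I(k_b)\to I(k')$ and $k_b(0)\to k'(0)$.

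Normalising $k_b(0)$ to one produces a profile and multiplies $I$ by $1+O(\eta)$. Thus $\kappa v^{-q}\le(1+O(\eta))(I_\infty+2\eta)$. Let $\eta\to0$. ∎

### C.2 Counting Frequencies

*Proof of Proposition 4.* Choose $A_N\to\infty$ so slowly that the error in Lemma 3 is still $o(1)$ for $A=A_N$. Discard the neurons with $E_0>A_N$. By Markov's inequality they are an $o(1)$ fraction. With sums over the remaining neurons, put

$$k=\frac1M\sum_nk_{g_n},\qquad P_s=\frac1M\sum_n|\hat g_n(s)|^2,\qquad W=\hat k.$$

Each $k_g$ is the mean over $x$ of $b_x*\tilde b_x$, where $b_x(y)=h^{d/4}g(x+hy)\varphi(\sqrt h\,y)$. This mean is an integral over the compact closure of the translates of $g$. Normalising and centring each $b_x$ shows that $k$ is a mixture.

We have $k\le1$ and $k(0)\to1$. By (W1), $I(k)\le(1+o(1))E$. So $W$ is uniformly bounded and Lipschitz. Averaging Lemma 3 gives

$$P_s\le h^d\big(\rho W(hs)+o(1)\big). \tag{12}$$

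Insert this in $W(\xi)=\sum_sP_s\psi(\xi-hs)$. When $|\xi-hs|\le h^{1/4}$, we have $W(hs)=W(\xi)+o(1)$. The other terms total $o(1)$, because $\hat\phi$ decays rapidly and $\sum P_s\le1$. Hence, uniformly in $\xi$,

$$W(\xi)\le\big(\rho W(\xi)+o(1)\big)\,\omega(\xi)+o(1).$$

For fixed $\tau>0$, it follows that $\omega\ge1/\rho-o(1)$ on $\{W>\tau\}$. Since $\int\omega\le1$, we have $\int\min(\omega,1/\rho)\le1-\delta_N$. Therefore

$$\limsup|\{W>\tau\}|\le\rho(1-\delta).$$

It remains to check condition 2 of Lemma 7. By (12), frequencies with $W(hs)\le2\tau$ carry total power at most $2\rho\tau+o(1)$. For every other frequency, $hs$ is at distance at least $\tau/C$ from $\{W\le\tau\}$. These frequencies contribute $o(1)$ to $\int_{\{W\le\tau\}}W$, since $\psi$ has width $\sqrt h$.

Lemma 7 now applies with every $v>\rho(1-\delta)$. This gives the bound, and rules out $\delta=1$ because $E$ is bounded. ∎

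## D Lattice Codes Attain the Bound

*Proof of Proposition 5.* Let $\Lambda_0$ be the lattice in (P). Fix $\theta>1$ and a profile $b$ with $I(k_b)<\infty$. Dilate the profile so that $\Omega=\Omega_b$ has measure $\rho\theta^{-4d}$.

**Choosing the lattice.** The boundary of $\Omega$ may have positive measure, so we average over lattices. Let $Y$ be a random matrix with a continuous density. Take its support so close to $\theta^2\,\mathrm{Id}$ that $Y\Lambda_0$ is $\theta V$-separated and $|\det Y|\le\theta^{3d}$.

The function $f(\xi)=\mathbb P(Y^{-\top}\xi\in\Omega)$ is bounded and compactly supported. It is continuous away from $0$, because the law of $Y^{-\top}T$ converges in total variation as $T\to\mathrm{Id}$. Riemann sums give

$$h^d\,\mathbb E\,\#\{s\in(Y\Lambda_0)^*:hs\in\Omega\}=h^d\sum_{s\in\Lambda_0^*}f(hs)\longrightarrow\frac{|\Omega|}{\rho}\,\mathbb E|\det Y|<1.$$

For large $N$ we can therefore choose $\Lambda=Y\Lambda_0$ so that $S=\Lambda^*\cap h^{-1}\Omega$ has at most $N$ elements.

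**Building the code.** The periodisation $\sum_{\lambda\in\Lambda}b_j((x-\lambda)/h)$ agrees almost everywhere with a non-negative polynomial with frequencies in $S$. Normalise it, and assign arbitrary translates of it to $M_j=(\|b_j\|_2^2+o(1))M$ neurons.

With $k_j=b_j*\tilde b_j$, each such neuron has autocorrelation $k_j^\Lambda(z)/k_j^\Lambda(0)$, where

$$k_j^\Lambda(z)=\sum_{\lambda\in\Lambda}k_j\Big(\frac{z-\lambda}h\Big)=h^d\operatorname{dens}\Lambda\sum_{s\in\Lambda^*}\hat k_j(hs)\,e(s\cdot z).$$

The first expression shows that $k_j^\Lambda(0)\ge\|b_j\|_2^2$. Hence $K(z)\le(1+o(1))\sum_\lambda k_b((z-\lambda)/h)$. The second is a Riemann sum, and shows that $K(hy)\to k_b(y)$.

Write $\Phi(t)=t\Psi(t)$, with $\Psi$ continuous. Since $K$ is $\Lambda$-periodic,

$$E\le(1+o(1))\int k_b(y)\,\Psi(K(hy))\;h^{-2}\sum_{\lambda\in\Lambda}w_N(\lambda+hy)\,dy.$$

By (W1) and (W3), $h^{-2}\sum_\lambda w_N(\lambda+hy)\to|y|^2$. This quantity is also at most $C(1+|y|^2)$. Indeed, when $|hy|$ is below a small fixed constant, the terms with $\lambda\ne0$ total $o(h^2)$. For all other $y$, the sum of weights is bounded, and so is at most $C|hy|^2$.

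Dominated convergence gives $\limsup E\le I(k_b)$. Optimise over $b$, and let $\theta\to1$. ∎

## E Rigidity

*Proof of Proposition 6.* Choose $\epsilon=\epsilon_N\to0$ so slowly that

$$\epsilon\ge1/t_N,\qquad\delta_N=o(\epsilon^d),\qquad\sqrt h=o(\epsilon^{d+1}).$$

Put $R=\epsilon/h$. Then $h\ll1/R\ll\sqrt h$ and $1/R\le t_Nh$. Consider any sequence of neurons $g$, one from each code, with $E_0(g)\le A$. Let $\alpha(s)=|\hat g(s)|/\bar g$, so that $0\le\alpha\le1_S$.

**Step 1: almost all low frequencies have nearly maximal amplitude.** Let $u\ge0$ be Lipschitz and compactly supported. Convolving $u(\cdot/\epsilon)$ with $\psi$ changes it by $O(\sqrt h/\epsilon)$. Hence

$$R^{-d}\sum_{s\in S}u(s/R)=\epsilon^{-d}\!\int\omega(\xi)\,u(\xi/\epsilon)\,d\xi+o(1)\le\rho^{-1}\!\int u+o(1),$$

$$h^{-d}\bar g^2\cdot R^{-d}\sum_{s}\alpha(s)^2u(s/R)=\epsilon^{-d}\!\int W_g(\xi)\,u(\xi/\epsilon)\,d\xi+o(1)=W_g(0)\!\int u+o(1).$$

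By (8) and Lemma 3, $1\le h^{-d}\bar g^2\le\rho W_g(0)+o(1)$. The second display therefore gives

$$R^{-d}\sum_s\alpha(s)^2u(s/R)\ge\rho^{-1}\!\int u-o(1).$$

Since $\alpha^2\le1_S$, both normalised sums converge to $\rho^{-1}\int u$. This has three consequences:

- the set $S/R$, with mass $R^{-d}$ at each point, equidistributes with density $1/\rho$;
- $\sum_{s\in S\cap B_R}(1-\alpha(s)^2)=o(R^d)$;
- $h^dW_g(0)=(1+o(1))\,\bar g^2/\rho$.

**Step 2: these frequencies form a lattice.** Put $\beta=\sqrt{1-\alpha}$. In the norm $(\langle g|\cdot|^2\rangle/\bar g)^{1/2}$, the distance from $e(s\cdot x)$ to the unimodular constants is $\sqrt2\,\beta(s)$. Thus $\beta$ is even and subadditive. It equals $1$ outside $S$.

By Step 1 there is $\eta=o(1)$ such that $H=\{\beta\le\eta\}$ contains all but $o(R^d)$ points of $S\cap B_R$. Let

$$H'=\{s\in B_{R/2}:\beta(s)\le1/2\}.$$

For $s\in H'$, the set $s+(H\cap B_{R/2})$ lies in $S\cap B_R$ and has order $R^d$ points. It must meet $H$, so $\beta(s)\le2\eta$. Consequently, for large $N$, the sum of two elements of $H'$ belongs to $H'$ whenever it lies in $B_{R/2}$.

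Let $r=R/(4d)$, and let $\Gamma$ be the group generated by $H'\cap B_r$. We use the Steinitz lemma (Grinberg & Sevast'yanov, 1980): vectors in $B_r\subset\mathbb R^d$ with sum zero can be ordered so that all partial sums lie in $B_{dr}$.

Given $s\in\Gamma\cap B_r$, write it as a sum of generators, and apply the lemma to these generators and $-s$. Rotate the order cyclically to put $-s$ last. All partial sums then lie in $B_{2dr}=B_{R/2}$, and by induction they lie in $H'$. Hence

$$\Gamma\cap B_r=H'\cap B_r.$$

So $\Gamma$ is discrete, and inside $B_r$ it is a subset of $S$ omitting only $o(R^d)$ points.

By equidistribution, $\Gamma$ contains $d$ independent vectors of length $o(R)$. It is thus a full lattice with a fundamental domain of diameter $o(R)$. Counting its points in $B_r$ gives $\operatorname{dens}\Gamma\to1/\rho$. Its dual $\Lambda=\Gamma^*$ has $\operatorname{dens}\Lambda\to\rho$. Each non-zero vector of $\Lambda$ has a non-zero integer inner product with one of those $d$ vectors. The shortest length in $\Lambda$ is therefore much larger than $1/R$.

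**Step 3: the lattice is shared.** Let $\Gamma'$ arise from another sequence of neurons of bounded cost. The group $\Gamma\cap\Gamma'$ also omits only $o(R^d)$ points of $S\cap B_r$. The same count shows that its density tends to $1/\rho$. Its index in both lattices tends to $1$, so $\Gamma=\Gamma'$ for large $N$. We define $\Lambda_N$ using a neuron of least cost.

**Step 4: each neuron has one phase.** The average of $g(x+\lambda)$ over $\lambda\in\Lambda$ is the non-negative function $\sum_{s\in\Gamma}\hat g(s)e(s\cdot x)$. Normalise it to a probability measure $\mu$ on $\mathbb R^d/\Lambda$. Then $|\hat\mu|=\alpha\to1$ uniformly on $\Gamma\cap B_r$.

Take an even, smooth probability density $u$ supported in $B_{1/(4d)}$, and set

$$f(z)=\frac{\sum_{s\in\Gamma}u(s/R)\,e(s\cdot z)}{\sum_{s\in\Gamma}u(s/R)}.$$

Then $f\le1$ and $\int f\,d(\mu*\tilde\mu)\to1$. The shortest vector of $R\Lambda$ tends to infinity. Poisson summation therefore gives $f(z)=\hat u(Rz)+o(1)$, uniformly on the Voronoi cell of $\Lambda$.

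Since $\sup_{|y|\ge1}\hat u(y)<1$, the measure $\mu*\tilde\mu$ gives mass $1-o(1)$ to $B_{1/R}$. Hence $\mu(B(x_0,1/R))\to1$ for some choice of $x_0$.

**Step 5: the fields have equal strength.** Put

$$a_\lambda=\frac{\operatorname{dens}\Lambda}{\bar g}\int_{B(x_0+\lambda,\,1/R)}g.$$

Step 4 says that $\operatorname{avg}_\lambda a_\lambda\to1$. The balls are disjoint and $g\ge0$, so for every $\lambda_0\in\Lambda$,

$$\frac{\bar g^2}{\operatorname{dens}\Lambda}\operatorname*{avg}_\lambda a_\lambda a_{\lambda+\lambda_0}\le\int_{B(\lambda_0,\,2/R)}K_g. \tag{13}$$

Take $\lambda_0=0$. Since $1/R\ll\sqrt h$, the right side is at most $(1+o(1))h^dW_g(0)$. By Step 1 this is $(1+o(1))\bar g^2/\rho$. Hence $\operatorname{avg}a_\lambda^2\le1+o(1)$, and so

$$\operatorname{avg}_\lambda(a_\lambda-1)^2\to0.$$

**Step 6: the lattice is a densest packing.** Fix $\theta<\theta'<1$. Suppose that $\Lambda$ contains a non-zero $\lambda_0\in\theta V$ for infinitely many $N$. By Step 5 and (8), the left side of (13) is at least $(1-o(1))h^d/\rho$.

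However, $|\lambda_0|\gg1/R\gg h$. For every fixed $t$, the ball on the right side of (13) eventually lies in $\theta'V\setminus B_{th}$. By (7), the right side is then at most $2Ah^d/t^2$. This is a contradiction for large $t$.

So for every $\theta<1$, the lattices $\Lambda_N$ are eventually $\theta V$-separated. Their densities tend to $\rho$. Mahler's compactness theorem gives precompactness, and every limit point is $V$-separated because $V$ is open.

**Conclusion.** Enlarge the radius from $1/R$ to $t_Nh$. The balls remain disjoint, since $t_Nh\to0$. They already held a fraction $1-o(1)$ of the activity, so this neuron's term in (5) tends to zero.

The sequence of neurons was arbitrary, so the convergence is uniform over neurons with $E_0\le A$. The other neurons form a fraction at most $E/A$, and each term of (5) is at most $2$. Letting $A\to\infty$ proves (5). ∎

## F The Average Outside the Exponential

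*Proof of Theorem 2.*

**The optimal value.** In Appendix D the phases were free. In a basis $\lambda_1,\dots,\lambda_d$ of $\Lambda$ taken from that construction, the integers $s\cdot\lambda_i$, for $s\in S-S$, have modulus less than some integer $Q=O(1/h)$. Since $M/N\to\infty$, eventually $M_j\ge Q^d$ for every $j$.

Give the neurons of type $j$ the phases $iv/M_j$, for $i=1,\dots,M_j$, where $v=\sum_{k=1}^dQ^{k-1}\lambda_k$. For non-zero $s\in S-S$, the number $s\cdot v$ is a non-zero integer of modulus less than $M_j$. So $\sum_ie(i\,s\cdot v/M_j)=0$.

It follows that $\sum_ng_n(x)g_n(x+z)=MK(z)$ for every $x$. For these codes $\mathcal L=\bar{\mathcal L}$. With (2), (3) and Theorem 1(a), this proves the asymptotic formula. It also shows that a sequence as in the theorem is asymptotically optimal for $\mathcal E$, and satisfies $\mathcal L-\bar{\mathcal L}\to0$.

**Uniform population activity.** Return to the original spatial units, in which $w$ is fixed. For $a\ge0$ and $0\le m\le U$,

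$$e^{-a}-e^{-m}+e^{-m}(a-m)\ge c_U\min\big(|a-m|,\,|a-m|^2\big),$$

with $c_U>0$. Apply this with $a=D(x,z)$ and $m=\langle D\rangle_x$. Since $\mathcal L-\bar{\mathcal L}\to0$, we obtain

$$\int w(z)\,\big\langle|D-\langle D\rangle_x|\big\rangle_x\,dz\to0.$$

Put $\mathcal N=\|g\|^2/M$ and $\Delta(x,z)=\mathcal N(x)+\mathcal N(x+z)-2$. Then

$$D-\langle D\rangle_x=\frac U2\Delta-\frac UM\,g(x)\cdot g(x+z)+UK(z).$$

The inner product is non-negative with mean $MK(z)$, and $\int wK\to0$. Hence $\int w\,\langle|\Delta|\rangle_x\,dz\to0$.

Now use the identity

$$2(\mathcal N(x)-1)=\Delta(x,z_1)+\Delta(x,z_1+z_2)-\Delta(x+z_1,z_2).$$

Average over $z_1,z_2$ in a small ball $B$, chosen so that $w$ is bounded below on $B$ and on $B+B$. This gives $\langle|\mathcal N-1|\rangle\to0$.

**Uniform phases.** For a neuron of bounded cost, (8) gives $g_n^2\le Cg_n/\bar g_n$. By Appendix E, all but $o(1)$ of $\langle g_n^2\rangle$ therefore lies within $r_N=o(\ell_N)$ of $x_n+\Lambda_N$. For $s_N$ as in the theorem,

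$$\langle g_n^2\,e(s_N\cdot x)\rangle=e(s_N\cdot x_n)+o(1).$$

Average over neurons, discarding those of large cost as before. Then

$$\frac1M\sum_ne(s_N\cdot x_n)=\langle\mathcal N\,e(s_N\cdot x)\rangle+o(1)=o(1),$$

since $s_N\ne0$ and $\langle|\mathcal N-1|\rangle\to0$. ∎
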